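# Mixed Membership Graph Clustering from Exponentially Long Chains of Queried Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies mixed membership learning when the $N$ nodes of a graph are split into $L$ groups and only a chain of adjacency blocks is queried. The guarantee of Ibrahim and Fu for this problem deteriorates exponentially in $L$. The best later analysis of block stitching known to us requires $L$ to be below the square root of the group size. Under the Dirichlet model of Ibrahim and Fu, we show that the error need not accumulate along the chain. A polynomial-time algorithm attains mean squared error $O(1/\theta)$, where $\theta$ is the signal-to-noise ratio of a single block, for chains that are superexponentially long in the group size. For a fixed number of clusters, this rate is optimal among all schemes with the same number of queries, including adaptive ones. We also determine where learning breaks down. For dense symmetric models with Dirichlet parameters at least one, the band pattern has a sharp threshold at group size $(2+o(1))\log N/\log\log N$.

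## 1 Introduction

Graph clustering often has to work with a small fraction of the edges, because each edge costs an annotation or a survey. Ibrahim and Fu [1] proposed to divide the nodes into $L$ groups and to query $O(L)$ blocks of the adjacency matrix. Their `BeQuec` algorithm stitches the block subspaces together and then extracts mixed memberships from anchor nodes.

Such a design uses about $N^2/L$ queries, so one would like $L$ to be large. However, the error bound in [1] grows exponentially with $L$, and the theorem applies only when $L=O(\log N)$. Later work on chains of overlapping matrices reaches lengths of about $\sqrt{n/\log n}$, where $n=N/L$ is the group size [2]. This leaves open how long a chain can be, and whether a systematic design loses accuracy relative to an adaptive one.

**Contributions.** This work answers both questions for a fixed number of clusters.

- **An Error Bound That Does Not Grow Along the Chain.** The proposed algorithm has mean squared error $O(1/\theta)$, where $\theta$ is the signal-to-noise ratio of one block. It needs no anchor nodes and no logarithmic lower bound on the degrees. It covers every query pattern of [1].
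- **Optimality Against Adaptive Queries.** No scheme with the same query budget improves this rate by more than a constant factor.
- **A Sharp Limit on the Chain Length.** The rate holds until $\log L$ is of order $n\log\theta$. For the band pattern, no estimator can go further in general. When all Dirichlet parameters are at least one, the upper and lower bounds meet at $\log L=(\frac12+o(1))\,n\log\theta$.

**Notation.** $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ are the spectral, Frobenius and nuclear norms. $X^\dagger$ is the pseudo-inverse, $\sigma_K(X)$ is the $K$th largest singular value, and $[L]=\{1,\dots,L\}$. The letter $\Pi$ always denotes a permutation matrix, and $\Pi_{12}$ exchanges the first two coordinates. For a third-order tensor $T$, $T(a)$ is its contraction with the vector $a$ in one mode. Positive constants $c,C$ may change between occurrences. They, and the constants hidden in $O(\cdot)$, depend only on the parameters $K$ and $\Lambda$ defined next.

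## 2 Problem Statement

There are $K\ge2$ clusters. Node $i$ has a membership vector $m_i$ in the probability simplex, and $M=[m_1,\dots,m_N]$. Given $M$, the edges are independent, with

$$A(i,j)=A(j,i)\sim\mathsf{Bernoulli}(P(i,j))\quad(i<j),\qquad P=M^\top BM,$$

and $A(i,i)=0$. The matrix $B$ is symmetric and unknown. Its entries lie in $[0,\rho]$ with $\rho\le1$, and $\sigma:=\sigma_K(B)>0$. As in [1], the memberships follow a Dirichlet law.

**Assumption 1.** The $m_i$ are independent $\mathsf{Dir}(\nu)$ vectors, for an unknown $\nu\in[1/\Lambda,\Lambda]^K$.

The nodes are split into $L\ge2$ fixed groups of size $n=N/L$. We write $M_\ell$, $A_{\ell,m}$ and $P_{\ell,m}$ for the corresponding blocks. Define

$$\nu_0=\sum_k\nu_k,\qquad \alpha=\min\{1,\nu_1,\dots,\nu_K\},\qquad \theta=\frac{n\sigma^2}{\rho}.$$

Since $\sigma\le\sqrt K\rho$, we have $\theta\le Kn\rho\le Kn$. The loss is

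$$\mathrm{err}(\widehat M,M)=\frac1N\min_\Pi\|\widehat M-\Pi M\|_F^2 .$$

### 2.1 Motivating Examples

The following model and pattern serve as benchmarks.

**Example 1: Homogeneous Model.** Here $B=(\rho-\sigma)\mathbf 1\mathbf 1^\top+\sigma I$, with $\rho\le1/2$ and $0<\sigma\le\rho/2$. It describes, for instance, annotators whose behavior does not depend on the category.

**Example 2: Band Pattern.** Here $A_{\ell,m}$ is queried exactly when $|\ell-m|\le1$, which takes at most $2Nn$ queries. This is the pattern used in the real-data experiments of [1].

### 2.2 Prior Work

Let $U$ be an orthonormal basis of $\mathsf{range}(M^\top)$, let $\gamma$ be the largest condition number of the $M_\ell$, and let $\kappa(B)$ be that of $B$. Theorem 2 of [1] gives, for an orthogonal $O$,

$$\|\widehat U-UO\|_F\le\zeta\lesssim\frac{(K\gamma^2)^{L/2}\kappa(B)}{\sqrt\theta},\qquad \sqrt{\mathrm{err}}\lesssim K^2\gamma^3\max(\varepsilon,\zeta).\tag{1}$$

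Its hypotheses include $n\rho\gtrsim\log n$ and $N\gtrsim(K\gamma^2)^L\rho\kappa^2(B)/\sigma^2$. The anchor term $\varepsilon$ is at least of order $N^{-1/(2\nu_0-2\min_k\nu_k)}$.

Overlapping low-rank blocks are also aligned in [3], [4]. The closest improvement of (1) is that of Zheng and Tang [2]. For dense blocks with overlaps of order $n$, they recover the matrix entries with error $O(\sqrt{\log n/n})$, provided that $L\lesssim\sqrt{n/\log n}$. Their result is entrywise and needs no distribution on the factors. Ours uses Assumption 1 to go much further along the chain. For fixed $B$, the comparison is as follows.

| Result | Chain length | Smallest group size |
|---|---|---|
| [1] | $L\lesssim\log N$ | $N/\log N$ |
| [2] | $L\lesssim\sqrt{n/\log n}$ | about $N^{2/3}$ |
| This work | $\log L\le(\frac\alpha2-o(1))\,n\log n$ | $(\frac2\alpha+o(1))\frac{\log N}{\log\log N}$ |

For single memberships, Chen et al. [5] and Mukherjee et al. [6] cluster overlapping subgraphs and then match the labels. We borrow their idea of passing only a permutation between neighboring pieces. Mixed membership rates for fully observed graphs appear in [7], [8]. Recovering a Dirichlet simplex from third moments, with $\nu_0$ known, is due to Anandkumar et al. [9].

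## 3 Proposed Approach

### 3.1 Systematic Edge Query

The *block graph* $\Gamma$ has vertex set $[L]$ and an edge $\{\ell,m\}$ for every queried block $A_{\ell,m}$. Diagonal blocks are loops, and a loop counts as an odd cycle. We require only the following.

> **Query Condition.** $\Gamma$ is connected and not bipartite.

The edge query principle (EQP) of [1] orders the groups so that consecutive ones have a common neighbor in $\Gamma$. Any two groups are then joined by a walk of even length. Hence every EQP pattern satisfies the condition.

**Remark 1.** The condition is needed for identifiability. Take Example 1 with $\nu_1=\nu_2$. If $\Gamma$ is disconnected, apply $\Pi_{12}$ to the memberships in one component. If $\Gamma$ is bipartite, apply $\Pi_{12}$ on one side and replace $B$ by $B\Pi_{12}$. Neither change affects the distribution of the observed edges.

**Fact 1.** $\Gamma$ has a subgraph $\Gamma_0$ with $L$ edges, at most one of them a loop, with the following property. There are a walk $u_0,u_1,\dots$ in $\Gamma_0$ and times $1=t_1<\dots<t_L$, with $t_{r+1}-t_r\in\{2,4,6\}$, such that $u_{t_1},\dots,u_{t_L}$ lists all groups.

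*Proof.* Let $\Gamma_0$ be a spanning tree together with one edge that closes an odd cycle. Join two groups when they have a common neighbor in $\Gamma_0$. The resulting graph is connected. The vertices of any connected graph can be ordered so that consecutive ones are at distance at most three [10], and a depth-first search finds such an order. Follow this order, and prepend a neighbor $u_0$ of the first group. $\square$

From now on, the groups are numbered so that $u_{t_r}=r$.

### 3.2 Algorithm Design

#### 3.2.1 Main Idea – A Toy Example

Let $Y_\ell=M_\ell^\top/\sqrt n$, and suppose that we hold an embedding $X_t=Y_{u_t}G_t$ with $G_t$ invertible. Without noise, regressing the next block on $X_t$ gives

$$X_{t+1}=n^{-1}P_{u_{t+1},u_t}(X_t^\dagger)^\top=Y_{u_{t+1}}BG_t^{-\top}.$$

Thus $G_{t+2}=G_t$, which is the stitching principle of [1]. With noise, $G_t$ drifts along the chain.

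Now take $K=2$ and $\nu=(1,1)$. Each node is described by one number that is uniform on $[-1,1]$, and the embedding reveals it up to a drifting affine map. The empirical distribution of nearby nodes determines this map up to a sign. Therefore stitching only has to carry a sign from one place to the next. A sign can be rounded, so small errors do not add up. For general $K$, the sign becomes a permutation.

#### 3.2.2 Proposed Algorithm

Each block is first denoised by

$$\widehat P_{\ell,m}=\arg\min_{X\in[0,\rho]^{n\times n}}\ \tfrac12\|A_{\ell,m}-X\|_F^2+\lambda\|X\|_*,\qquad\lambda=C_\lambda\sqrt{n\rho}.\tag{2}$$

The constants $C_\lambda$ and $C_w$ are fixed in the proofs. Below, $\mathrm{round}$ rounds each entry to the nearest integer. Whenever an operation is undefined, the algorithm continues with an arbitrary value.

**Algorithm 1: `CalStitch`.** Input: the queried blocks, $K$, $\Lambda$, $\rho$.

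1. Compute (2) for the edges of $\Gamma_0$.
2. Let $X_0$ hold the top $K$ right singular vectors of $\widehat P_{u_1,u_0}$. Set $X_{t+1}=n^{-1}\widehat P_{u_{t+1},u_t}(X_t^\dagger)^\top$ and $X^{(r)}=X_{t_r}$.
3. Set $w=\min\{L,\lceil C_w(1+n^{-1}\log L)\rceil\}$. Cut $[L]$ into consecutive windows $I_1,I_2,\dots$, each with between $w$ and $2w$ groups.
4. For $j=1,2,\dots$, apply `SimplexFit` to the vertical stack of the matrices $X^{(r)}/\sqrt{|I_j|}$, $r\in I_j$. Call the output $H_j$. If $j>1$, replace $H_j$ by $H_j\,\mathrm{round}(H_{j-1}^{-1}H_j)^\top$.
5. For each $j$ and $r\in I_j$, set $\widetilde H_r=$ `SimplexFit`$(X^{(r)})$. Replace $\widetilde H_r$ by $\widetilde H_r\,\mathrm{round}(H_j^{-1}\widetilde H_r)^\top$. Project the rows of $\sqrt n\,X^{(r)}\widetilde H_r$ onto the simplex to obtain the columns of $\widehat M_r$.
6. Return $\widehat M$, and the matrix $\widehat U$ of the top $K$ left singular vectors of $\widehat M^\top$.

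**Algorithm 2: `SimplexFit`.** Input: $X\in\mathbb R^{h\times K}$.

1. Let $\widehat Z$ hold the top $K-1$ eigenvectors of $XX^\dagger-\mathbf 1\mathbf 1^\top/h$. Let $\hat z_i$ be the projection of $\sqrt h\,\widehat Z(i,:)^\top$ onto the centered ball of radius $2K\Lambda^2$.
2. Compute
$$\widehat T=\frac1h\sum_i\hat z_i^{\otimes3},\qquad\hat b=\frac1h\sum_i\|\hat z_i\|_2^4,\qquad\hat\psi=\Big\|\frac1h\sum_i\|\hat z_i\|_2^2\,\hat z_i\Big\|_2^2+2\|\widehat T\|_F^2,$$
$$\hat\nu_0=\frac{4(K^2-1)+\hat\psi}{2(K^2-1)+\hat\psi-2\hat b}-3.$$
3. For $a=(1,x,\dots,x^{K-2})^\top$ with $x\in[K^3]$, form
$$\widehat S(a)=\begin{bmatrix}0&a^\top\\ a&\frac{\hat\nu_0+2}{2\sqrt{\hat\nu_0+1}}\widehat T(a)\end{bmatrix}.$$
Choose the $a$ that maximizes the smallest gap between eigenvalues. Let $\hat o_1,\dots,\hat o_K$ be the unit eigenvectors.
4. Return $H=X^\dagger\big[\mathbf 1/\sqrt h,\ \widehat Z/\sqrt{\hat\nu_0+1}\big]\big[\hat o_1(1)\hat o_1,\dots,\hat o_K(1)\hat o_K\big]$.

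### 3.3 Key Ingredients of `CalStitch`

In a very long chain, some blocks are highly atypical. The entrywise constraint in (2) limits the effect of abnormal degrees, so that denoising fails with probability only $\theta^{-n}$.

`SimplexFit` follows the third-moment approach of [9] and obtains $\nu_0$ from a fourth moment. For $K=2$, the formula for $\hat\nu_0$ is Pearson's classical formula for the beta distribution [11].

The algorithm calls `SimplexFit` at two scales. Windows contain enough nodes for all window fits to succeed simultaneously, and they determine the labels. Single groups are not affected by drift, and they give the optimal accuracy. A failed fit on one group harms only that group.

### 3.4 Performance Analysis

#### 3.4.1 Algorithm Complexity

The algorithm solves $L$ convex programs of size $n\times n$. It then performs $O(L)$ regressions and $O(L)$ calls to `SimplexFit`. Each call takes time linear in $h$, because the matrix in its first step has rank at most $K+1$. For fixed $K$, the total is $L\cdot\mathrm{poly}(n)$ arithmetic operations. It suffices to solve (2) to Frobenius accuracy $\sqrt{n\rho}$.

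#### 3.4.2 Accuracy

The main result is the following.

**Theorem 1 (Binary Observation Case).** Suppose that Assumption 1 and the query condition hold, and that $\theta\ge C$. Define

$$\eta=L\left(\frac{C\log^3\theta}{\theta}\right)^{\alpha n/2}.$$

For every $\mu\in(0,1)$, with probability at least $1-\mu-e^{-cn}-\eta$, there is an orthogonal $O$ such that

$$\|\widehat U-UO\|_F^2+\mathrm{err}(\widehat M,M)\le C\left(\frac1\theta+\frac{\log(1/\mu)}N\right).$$

Moreover, $\mathbb E\,\mathrm{err}(\widehat M,M)\le C/\theta+2\eta$.

The proof is in Appendix A. Compared with (1), the factors $(K\gamma^2)^{L/2}$ and $\kappa(B)$ and the anchor term have disappeared. The confidence term is $O(1/\theta)$ once $L\ge\log(1/\mu)$. The length of the chain enters only through $\eta$.

The next theorem shows that both terms of the risk bound are needed.

**Theorem 2 (Lower Bounds).** Consider Example 1 under Assumption 1. The estimator $\widehat M$ is arbitrary and may know $B$ and $\nu$.

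(a) If it makes at most $Q$ edge queries, possibly adaptive and randomized, then
$$\mathbb E\,\mathrm{err}(\widehat M,M)\ge c\min\left\{1,\frac{N\rho}{Q\sigma^2}\right\}.$$

(b) If it observes the band pattern, and $\nu_1=\nu_2$, $\theta\ge1$, $L\ge4$ and $N\ge C$, then
$$\mathbb E\,\mathrm{err}(\widehat M,M)\ge c\min\left\{1,\ L\,(c/\theta)^{n/2}\right\}.$$

The proof is in Appendix B. Algorithm 1 reads at most $Nn$ entries, and (a) gives $c\min\{1,1/\theta\}$ for this budget. Hence neither adaptivity nor a different pattern can improve the rate. Part (b) shows that the order $n\log\theta$ for $\log L$ cannot be increased. For $\alpha=1$, the constants match as well.

**Corollary 1 (Sharp Threshold).** Consider Example 1 with the band pattern, $\nu_1=\nu_2$ and $\min_k\nu_k\ge1$. Fix $\varepsilon\in(0,1)$ and let $\theta\to\infty$.

- If $\log L\le(1-\varepsilon)\frac n2\log\theta$, the smallest possible risk is of order $1/\theta$, and Algorithm 1 attains it.
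- If $\log L\ge(1+\varepsilon)\frac n2\log\theta$, every estimator has risk at least $c$.

For fixed $B$, the transition is at $n=(2+o(1))\log N/\log\log N$.

*Proof.* Recall that $n\ge\theta/K\to\infty$. In the first case, $\eta\le\theta^{-\varepsilon n/4}\le1/\theta$ eventually. Apply Theorem 1, and Theorem 2(a) with $Q=2Nn$. In the second case, $L(c/\theta)^{n/2}\ge(c\theta^\varepsilon)^{n/2}\ge1$ eventually, and Theorem 2(b) applies. For fixed $B$, we have $\log\theta=\log n+O(1)$ and $\log L=\log N-\log n$. The transition is therefore at $n\log n\sim2\log N$. $\square$

**Remark 2.** The input $\rho$ can be estimated. Let $\beta$ be the largest entry of $B$, and suppose that $n\sigma^2/\beta\ge C$. Let $\bar a$ be the average entry of one queried off-diagonal block. By Hoeffding's inequality, the mean memberships of its two groups are entrywise at least $1/(2K\Lambda^2)$ with probability $1-e^{-cn}$. Chernoff's bound then gives $\beta/(8K^2\Lambda^4)\le\bar a\le2\beta$ with probability $1-e^{-cn}$. Round $8K^2\Lambda^4\bar a$ up to a power of two and cap it at $1$. The result is one of $O(1)$ deterministic values in $[\beta,C\beta]$. A union bound over these values gives Theorem 1 with $\theta=n\sigma^2/\beta$.

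## 4 Conclusion

Recalibrating stitched embeddings against the Dirichlet law removes the accumulation of error along a chain of queried blocks. Systematic queries are then as accurate as adaptive ones, up to a constant, for group sizes down to order $\log N/\log\log N$ in dense graphs.

Some questions remain open. When $\alpha<1$, our bounds determine the order of the threshold but not its constant. The dependence on $K$ and $\Lambda$ has not been optimized, and the algorithm needs the bound $\Lambda$. It also relies on the Dirichlet law more heavily than `BeQuec` does, and we have not evaluated it on data.

## Appendix A: Proof of Theorem 1

The proof has three parts. Part (A) controls the denoised blocks and the local drift of the embedding. Part (B) bounds the membership error on a good event. Part (C) combines the probabilities. Since $\theta\le Kn\rho$, we may assume that $n\rho\ge1$ and that $n$ exceeds any given constant.

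### A.1 Range Space Estimation

For a group $\ell$ and an edge $e=\{\ell,m\}$ of $\Gamma_0$, put

$$s_\ell=\sigma_K(Y_\ell),\qquad\delta_e=\frac{\|\widehat P_{\ell,m}-P_{\ell,m}\|_F}{n\sigma}.$$

Note that $\|Y_\ell\|_F\le1$. The following lemmas are proved in Appendices C–E.

**Lemma 1.** Suppose that $n\rho\ge1$. For every $M$ and $x\ge0$,
$$\Pr\big(\delta_e^2>C(1+x/n)/\theta\ \big|\ M\big)\le e^{-x}.$$

**Lemma 2.** Let $n\ge2\Lambda(K+1)$ and $q=\alpha n-K-1$. Then $q\ge n/(2\Lambda)$ and $\mathbb E\,s_\ell^{-q}\le C^n$.

**Lemma 3.** Let $\epsilon\le1/8$. Suppose that all $s_\ell$ are positive and that $\delta_e\le\epsilon s_\ell s_m$ for every edge $e=\{\ell,m\}$ of $\Gamma_0$. Then, for $t\ge1$, we have $X_t=(Y_{u_t}+R_t)G_t$ with $G_t$ invertible and

$$\|R_t\|_F\le\frac{2\delta_{\{u_{t-1},u_t\}}}{s_{u_{t-1}}}\le2\epsilon,\qquad\|G_{t+2}G_t^{-1}-I\|_2\le10\epsilon.$$

### A.2 Membership Estimation

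Consider a matrix $M'$ whose $h$ columns lie in the simplex. Let $\xi(M')$ be the largest deviation between the empirical mean and the Dirichlet mean of a monomial of degree at most four. For independent Dirichlet columns, Hoeffding's inequality gives

$$\Pr(\xi(M')>x)\le Ce^{-2hx^2}.\tag{3}$$

The next lemma is proved in Appendix F.

**Lemma 4.** There is a constant $c_0>0$ with the following properties. If $\xi(M')\le c_0$, then $\sigma_K(M')\ge c\sqrt h$. Further, let $X=(M'^\top/\sqrt h+R)G$, where $G$ is invertible and $\xi(M')+\|R\|_F\le c_0$. Then the output $H$ of `SimplexFit` satisfies, for some $\Pi$,

$$\|GH-\Pi\|_2\le C\big(\xi(M')+\|R\|_F\big)\le1/20 .$$

Fix $C_w=2/c_0^2$. Set $\epsilon=c_1/w$ for a small constant $c_1\le1/8$, and $\delta=C\sqrt{\log\theta/\theta}$. Let $\mathcal E$ be the event that the following three statements hold.

- (E1) $\delta_e\le\delta$ for every edge $e$ of $\Gamma_0$.
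- (E2) $s_\ell s_m\ge\delta/\epsilon$ for every edge $\{\ell,m\}$ of $\Gamma_0$.
- (E3) The memberships of every window satisfy $\xi\le c_0/2$.

We work on $\mathcal E$, where Lemma 3 applies. Write $G^{(r)}=G_{t_r}$ and $R^{(r)}=R_{t_r}$.

**Window fits.** Let $a_j$ be the first index of $I_j$, and let $r\in I_j\cup\{a_{j+1}\}$. At most $6w$ double steps separate $t_{a_j}$ from $t_r$. Hence

$$\|G^{(r)}(G^{(a_j)})^{-1}-I\|_2\le(1+10\epsilon)^{6w}-1\le e^{60c_1}-1 .$$

The stacked embedding of $I_j$ therefore has the form required in Lemma 4, with $G=G^{(a_j)}$ and $\|R\|_F=O(c_1)$. For small enough $c_1$, that lemma and the last display give permutations $\Pi_j$ with

$$\|G^{(r)}H_j-\Pi_j\|_2\le1/10,\qquad r\in I_j\cup\{a_{j+1}\}.\tag{4}$$

**Rounding.** Suppose that $\|GH-\Pi\|_2\le1/10$ and $\|GH'-\Pi'\|_2\le1/10$. Then

$$\|H^{-1}H'-\Pi^\top\Pi'\|_2=\|(GH)^{-1}(GH'-GH\Pi^\top\Pi')\|_2\le2/9 .$$

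So $\mathrm{round}(H^{-1}H')=\Pi^\top\Pi'$. Replacing $H'$ by $H'\,\mathrm{round}(H^{-1}H')^\top$ thus turns $\Pi'$ into $\Pi$ and leaves the size of the error unchanged. Apply this with $G=G^{(a_j)}$, $H=H_{j-1}$ and $H'=H_j$. By induction, (4) holds after Step 4 with $\Pi_j=\Pi_1$ for all $j$.

**Group fits.** Let $\epsilon_r=\xi(M_r)+\|R^{(r)}\|_F$. If $\epsilon_r\le c_0$, then Lemma 4, (4) and the rounding argument give $\|G^{(r)}\widetilde H_r-\Pi_1\|_2\le C\epsilon_r$ after Step 5. It follows that $\|X^{(r)}\widetilde H_r-Y_r\Pi_1\|_F\le C\epsilon_r$. Projection onto the simplex does not increase this error. If $\epsilon_r>c_0$, we use that the simplex has diameter $\sqrt2$. In both cases,

$$n^{-1}\|\widehat M_r-\Pi_1^\top M_r\|_F^2\le C\min\{1,\epsilon_r^2\}.$$

Let $r^-=u_{t_r-1}$ be the group that precedes $r$ on the walk. An edge of $\Gamma_0$ equals $\{r^-,r\}$ for at most two values of $r$. For any constant $c_2>0$, Lemma 3 now gives, on $\mathcal E$,

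$$\mathrm{err}(\widehat M,M)\le\frac CL\Big(\sum_r\xi(M_r)^2+\sum_e\delta_e^2+\sum_r\mathbb 1\{s_{r^-}<c_2\}\Big).\tag{5}$$

By Lemma 2 and Markov's inequality, $c_2$ can be chosen so that $\Pr(s_\ell<c_2)\le e^{-n}$.

### A.3 Putting Together

**Probability of $\mathcal E$.** If $L>\theta^n$, then $\eta\ge1$ and there is nothing to prove. So assume that $L\le\theta^n$. Then $w\le C\log\theta$, and

$$\delta/\epsilon\le y:=C\theta^{-1/2}\log^{3/2}\theta .$$

By Lemma 1 with $x=n\log\theta$, (E1) fails with probability at most $L\theta^{-n}$.

For $\ell\ne m$, the variables $s_\ell$ and $s_m$ are independent. Lemma 2 and Markov's inequality give

$$\Pr(s_\ell s_m<y)\le C^ny^q\le\left(\frac{C\log^3\theta}\theta\right)^{\alpha n/2}.$$

The second step uses $y^{-(K+1)}\le(Kn)^{(K+1)/2}\le C^n$ and $\alpha\ge1/\Lambda$. For the loop, if there is one, $\Pr(s_\ell^2<y)\le C^ny^{q/2}\le e^{-n}$ when $\theta$ is large enough. This bounds the failure probability of (E2).

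If $w<L$, then (3) and the choice of $C_w$ show that (E3) fails with probability at most $CLe^{-n-\log L}$. If $w=L$, there is a single window, and the bound is $Ce^{-cn}$. Altogether,

$$\Pr(\mathcal E^c)\le\eta+e^{-cn}.$$

**Expected error.** By (3) and Lemma 1, $\mathbb E\,\xi(M_r)^2\le C/n$ and $\mathbb E\,\delta_e^2\le C/\theta$. Also, $\mathrm{err}\le2$ always, and $1/n\le K/\theta$. Taking expectations in (5) gives $\mathbb E\,\mathrm{err}\le C/\theta+2\eta$.

**High-probability error.** The variables $n\xi(M_r)^2$ are independent and have uniformly exponential tails, by (3). Given $M$, the same holds for the variables $(n\theta\delta_e^2/C-n)_+$, by Lemma 1. Chernoff's bound shows that, with probability at least $1-\mu$, each of the two families has sum at most $C(L+\log(1/\mu))$. By Markov's inequality, the last sum in (5) is at most $L/n$, except with probability $ne^{-n}$. Substituting these bounds into (5) proves the claim for $\mathrm{err}$.

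**Subspace error.** On $\mathcal E$, Lemma 4 applied to each window gives $\sigma_K(M)\ge c\sqrt N$. Since $(I-\widehat U\widehat U^\top)\widehat M^\top=0$,

$$\min_O\|\widehat U-UO\|_F\le\sqrt2\,\|(I-\widehat U\widehat U^\top)U\|_F\le\frac{\sqrt2\,\min_\Pi\|\widehat M-\Pi M\|_F}{\sigma_K(M)}\le C\sqrt{\mathrm{err}}.\qquad\square$$

## Appendix B: Proof of Theorem 2

In Example 1, $P(i,j)=\rho-\sigma+\sigma m_i^\top m_j\in[\rho/2,\rho]$. For $a,b$ in this interval,

$$\mathrm{KL}\big(\mathsf{Bernoulli}(a)\,\|\,\mathsf{Bernoulli}(b)\big)\le\frac{(a-b)^2}{b(1-b)}\le\frac{4(a-b)^2}\rho.\tag{6}$$

### B.1 Adaptive Queries

We treat adaptivity by counting the queries spent on each node, as in [12]. The function $\phi(m)=\max_km(k)$ is $1$-Lipschitz and invariant under permutations. Hence

$$N\,\mathrm{err}\ge\sum_i\big(\phi(\hat m_i)-\phi(m_i)\big)^2 .$$

Let $Q_i$ count the queried pairs that contain node $i$. At least $N/2$ nodes satisfy $\mathbb EQ_i\le4Q/N$. Fix one of them.

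Choose a ball $\mathcal B$ in the relative interior of the simplex and a constant $\varepsilon_0>0$ with the following property. On $\mathcal B+\varepsilon(e_1-e_2)$, for all $0\le\varepsilon\le\varepsilon_0$, the first coordinate is the largest and the Dirichlet density is at least $c$.

Let $\mathbb P_m$ be the law of the transcript, including the random seed, given $m_i=m$. Put $m'=m+\varepsilon(e_1-e_2)$. Passing from $m$ to $m'$ changes only the edge probabilities at node $i$, each by at most $\sigma\varepsilon$. Apply the chain rule and (6) given the other memberships, and then use convexity of the divergence. This yields

$$\mathrm{KL}(\mathbb P_m\|\mathbb P_{m'})\le4\sigma^2\varepsilon^2\,\mathbb E_mQ_i/\rho .$$

The average of $\mathbb E_mQ_i$ over uniform $m\in\mathcal B$ is at most $CQ/N$. Take $\varepsilon^2=c\min\{1,N\rho/(Q\sigma^2)\}$ with $c$ small. By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $1/2$. Since $\phi(m')-\phi(m)=\varepsilon$,

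$$\mathbb E_m\big(\phi(\hat m_i)-\phi(m)\big)^2+\mathbb E_{m'}\big(\phi(\hat m_i)-\phi(m')\big)^2\ge\tfrac12\varepsilon^2\big(1-\mathrm{TV}(\mathbb P_m,\mathbb P_{m'})\big).$$

Integrating over $\mathcal B$ gives $\mathbb E(\phi(\hat m_i)-\phi(m_i))^2\ge c\varepsilon^2$. Summing over the $N/2$ nodes proves (a).

### B.2 Long Chains

We show that some cut of the chain is likely to erase the relative labeling of its two sides. This is an erasure argument in the spirit of information percolation [13]. Here the groups carry their original numbering along the band.

Let $k=\lfloor L/4\rfloor$. Let $M_{\rm left}$ and $M_{\rm right}$ hold the memberships of the first and the last $k$ groups. Consider the $k$ cuts $r\in\{k+1,k+3,\dots,3k-1\}$. Let $M^{[r]}$ be obtained from $M$ by applying $\Pi_{12}$ to all groups after $r$. Let $f_r$ and $f'_r$ be the likelihoods of the block $A_{r,r+1}$ under $M$ and $M^{[r]}$.

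Given $M$ and $A$, declare each cut *erased* independently, with probability $\min\{1,f'_r/f_r\}$. The cuts involve disjoint pairs of groups. So the erasures are independent of each other and of $(M_{\rm left},M_{\rm right})$, and they have a common probability $\omega$.

**Probability of an erasure.** Put $x_i=m_i(1)-m_i(2)$. Passing from $M$ to $M^{[r]}$ changes $P(i,j)$ across the cut by $-\sigma x_ix_j$. The Dirichlet density is bounded below near the center of the simplex. Hence, with probability at least $(c\theta^{-1/2})^n$, every node of group $r$ has $|x_i|\le\theta^{-1/2}$. In that case, (6) gives

$$\mathrm{KL}(f_r\|f'_r)\le\frac{4n^2\sigma^2}{\rho\theta}=4n .$$

The Bretagnolle–Huber inequality states that $\sum\min\{f,f'\}\ge\frac12e^{-\mathrm{KL}(f\|f')}$. Therefore

$$\omega=\mathbb E\sum_{A_{r,r+1}}\min\{f_r,f_r'\}\ge(c/\theta)^{n/2}.$$

**Effect of an erasure.** Let $J$ be the first erased cut. On $\{J=r\}$, the joint density of $M$ and the observations is a product of four factors:

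- the prior;
- the likelihood of all blocks other than $A_{r,r+1}$;
- the conditional probability that no earlier cut is erased;
- $\min\{f_r,f'_r\}$.

Each factor is invariant under $M\mapsto M^{[r]}$. For the first, this holds because $\nu_1=\nu_2$. For the second, it holds because $\Pi_{12}B\Pi_{12}=B$. The third involves only groups before $r$. In the fourth, $f_r$ and $f'_r$ are exchanged.

Since $\sqrt{\mathrm{err}}$ satisfies the triangle inequality,

$$\mathbb E[\mathrm{err}(\widehat M,M);J=r]=\tfrac12\mathbb E[\mathrm{err}(\widehat M,M)+\mathrm{err}(\widehat M,M^{[r]});J=r]\ge\tfrac14\mathbb E[\mathrm{err}(M^{[r]},M);J=r].$$

Every $\Pi$ differs from at least one of $I$ and $\Pi_{12}$. Hence

$$N\,\mathrm{err}(M^{[r]},M)\ge4\min\{\sigma_K^2(M_{\rm left}),\sigma_K^2(M_{\rm right})\}.$$

By (3) and Lemma 4, the right side is at least $cN$ with probability at least $1/2$ when $N\ge C$. This event is independent of $J$. Summing over $r$ gives

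$$\mathbb E\,\mathrm{err}\ge c\big(1-(1-\omega)^k\big)\ge c\min\{1,L\omega\}.\qquad\square$$

## Appendix C: Proof of Lemma 1

We use two published results.

**Regularization** [14, Theorem 2.1]. Consider a graph on $n'$ vertices with independent edges of probabilities $p_{ij}$, and let $d=n'\max p_{ij}$. The following holds with probability at least $1-1/n'$. Delete the edges at any set of at most $10n'/d$ vertices, and let $d'$ be the maximal remaining degree. Then the new adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of the original expectation in spectral norm.

**Concentration** [15, Theorem 1.1(c)]. Let $Z$ be the supremum of a countable family of sums of independent centered terms. Suppose that the terms are bounded by $b$ and that the sums have variance at most $V$. Then
$$\Pr(Z\ge\mathbb EZ+u)\le\exp\big(-u^2/(2V+4b\,\mathbb EZ+3bu)\big).$$

The argument combines the usual nuclear norm analysis [16] with concentration of a supremum, as in [17]. Condition on $M$ and drop the block indices. For $\tau>0$, define

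$$Z=\sup\Big\{\langle A-\mathbb EA,\Delta\rangle:\ \max_{i,j}|\Delta(i,j)|\le\rho,\ \|\Delta\|_F\le\tau,\ \lambda\|\Delta\|_*\le\tau^2\Big\}.$$

**Mean of $Z$.** The block is a submatrix of the adjacency matrix of a graph on $n$ or $2n$ vertices. Pad this graph to $n'=4n$ vertices, and join one pair of new vertices with probability $\rho$. Then $d=4n\rho$.

Call a vertex heavy if its degree exceeds $12d$. Recall that a sum of independent Bernoulli variables is at least $x$ with probability at most $2^{-x}$, whenever $x$ is at least six times its mean. So the expected number of edges at heavy vertices is at most $n'\sum_{x\ge1}x2^{-x}=2n'$.

If more than $10n'/d$ vertices are heavy, then some $k=\lceil10n'/d\rceil$ vertices touch at least $6kd$ edges. For a fixed set of $k$ vertices, the expected number is at most $kd$. A union bound shows that this event has probability at most $2^{n'}2^{-60n'}$.

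Let $A'$ be the block after deleting the edges at heavy vertices. By the regularization result, $\|A'-\mathbb EA\|_2\le C\sqrt{n\rho}$ with probability at least $1-2/n'$. On that event,

$$Z\le C\sqrt{n\rho}\,\tau^2/\lambda+\rho\sum_{i,j}(A-A')(i,j).$$

In any case, $Z\le\rho n^2$. Hence $\mathbb EZ\le C\tau^2/C_\lambda+Cn\rho$. Fix $C_\lambda$ and $C_1$ large enough that $\mathbb EZ\le\tau^2/2$ whenever $\tau^2\ge C_1n\rho$.

**Tail of $Z$.** The concentration result applies with $b=2\rho$ and $V=2\rho\tau^2$. The factors of two cover the symmetric diagonal blocks. Taking $u=\tau^2/2$ gives

$$\Pr(Z>\tau^2)\le e^{-\tau^2/(44\rho)}.$$

Choose $\tau^2=\rho(C_1n+44x)$, so that this probability is at most $e^{-x}$.

**Error bound.** Suppose that $Z\le\tau^2$, and let $\Delta=\widehat P-P$. Its entries are bounded by $\rho$. Rescaling $\Delta$ into the set that defines $Z$ gives

$$\langle A-\mathbb EA,\Delta\rangle\le\tau^2+\tau\|\Delta\|_F+\lambda\|\Delta\|_* .$$

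The matrices $\mathbb EA$ and $P$ can differ only on the diagonal, so $\langle\mathbb EA-P,\Delta\rangle\le n\rho$.

Let $\Delta''$ be the part of $\Delta$ orthogonal to both the row space and the column space of $P$. Then $\|P+\Delta''\|_*=\|P\|_*+\|\Delta''\|_*$. The remainder $\Delta-\Delta''$ has rank at most $2K$ and Frobenius norm at most $\|\Delta\|_F$. Therefore

$$\|P\|_*-\|\widehat P\|_*\le2\sqrt{2K}\|\Delta\|_F-\|\Delta\|_* .$$

Comparing the objective in (2) at $\widehat P$ and at $P$ now gives

$$\tfrac12\|\Delta\|_F^2\le\langle A-P,\Delta\rangle+\lambda(\|P\|_*-\|\widehat P\|_*)\le\tau^2+n\rho+(\tau+2\sqrt{2K}\lambda)\|\Delta\|_F .$$

Thus $\|\Delta\|_F^2\le C\rho(n+x)$. Dividing by $n^2\sigma^2$ completes the proof. $\square$

## Appendix D: Proof of Lemma 2

We use the standard small-ball and net argument (see, e.g., [18]). Write a Dirichlet vector as $m=g/g_0$, where the $g_k\sim\mathsf{Gamma}(\nu_k)$ are independent and $g_0=\sum_kg_k$. The variable $g_0$ is independent of $m$.

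Let $a$ be a unit vector. Then

$$\Pr(|a^\top m|\le x)\Pr(g_0\le1)\le\Pr(|a^\top g|\le x).$$

Some coordinate has $|a_k|\ge K^{-1/2}$. Given the other coordinates of $g$, the last event confines $g_k$ to an interval of length at most $2\sqrt Kx$. Such an interval has probability at most $Cx^\alpha$. Hence $\Pr(|a^\top m|\le x)\le Cx^\alpha$ for all $x>0$, and

$$\mathbb E\,e^{-(a^\top m)^2/x^2}=\int_0^\infty2te^{-t^2}\Pr(|a^\top m|\le tx)\,dt\le Cx^\alpha .$$

By independence and Markov's inequality, $\Pr(\|Y_\ell a\|_2\le2x)\le e^{4n}(Cx^\alpha)^n$.

For $x\le1$, the unit sphere has an $x$-net with at most $(3/x)^K$ points. Since $\|Y_\ell\|_2\le1$, the event $s_\ell\le x$ forces $\|Y_\ell a\|_2\le2x$ at some point of the net. Thus $\Pr(s_\ell\le x)\le C^nx^{\alpha n-K}=C^nx^{q+1}$. Finally,

$$\mathbb E\,s_\ell^{-q}=1+\int_0^1qx^{-q-1}\Pr(s_\ell\le x)\,dx\le1+qC^n,$$

which is at most $C^n$ after enlarging $C$. $\square$

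## Appendix E: Proof of Lemma 3

In this proof, write $Y_t$ and $s_t$ for $Y_{u_t}$ and $s_{u_t}$, and $\delta_t$ for $\delta_{\{u_t,u_{t+1}\}}$. Then

$$n^{-1}\widehat P_{u_{t+1},u_t}=Y_{t+1}BY_t^\top+\Delta_t,\qquad\|\Delta_t\|_F=\sigma\delta_t,\qquad\delta_t\le\epsilon s_ts_{t+1}.$$

We prove the following statement by induction: the matrix $\Phi_t=X_t^\dagger Y_t$ is invertible, and $W_t=\Phi_t^{-1}X_t^\dagger$ satisfies $\|W_t\|_2\le2/s_t$. Note that $W_tY_t=I$.

**Initial step.** The $(K+1)$th singular value of $n^{-1}\widehat P_{u_1,u_0}$ is at most $\|\Delta_0\|_2$. So $\|Y_1BY_0^\top(I-X_0X_0^\top)\|_2\le2\sigma\delta_0$, and

$$\|(I-X_0X_0^\top)Y_0\|_2\le2\delta_0/s_1\le2\epsilon s_0 .$$

It follows that $\sigma_K(\Phi_0)=\sigma_K(X_0^\top Y_0)\ge s_0/2$. This proves the statement for $t=0$.

**Induction step.** Since $X_t^\dagger=\Phi_tW_t$, the recursion gives $X_{t+1}=(Y_{t+1}+R_{t+1})G_{t+1}$, where

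$$G_{t+1}=B\Phi_t^\top,\qquad R_{t+1}=\Delta_tW_t^\top B^{-1}.$$

Thus $\|R_{t+1}\|_F\le2\delta_t/s_t\le2\epsilon s_{t+1}$, which is the first claim of the lemma.

Put $\widetilde Y_{t+1}=Y_{t+1}+R_{t+1}$ and $F_{t+1}=\widetilde Y_{t+1}^\dagger R_{t+1}$. Then

$$\|\widetilde Y_{t+1}^\dagger\|_2\le\frac1{(1-2\epsilon)s_{t+1}},\qquad\|F_{t+1}\|_2\le\frac{2\epsilon}{1-2\epsilon}\le3\epsilon .$$

Moreover,

$$\Phi_{t+1}=G_{t+1}^{-1}(I-F_{t+1}),\qquad W_{t+1}=(I-F_{t+1})^{-1}\widetilde Y_{t+1}^\dagger .$$

Hence $\|W_{t+1}\|_2\le1/((1-4\epsilon)s_{t+1})\le2/s_{t+1}$, which completes the induction.

**Drift.** For $t\ge1$, these identities give

$$G_{t+2}=B(I-F_{t+1}^\top)B^{-1}\Phi_t^{-1}=(I-BF_{t+1}^\top B^{-1})(I-F_t)^{-1}G_t .$$

The conjugation by $B$ costs no factor $\kappa(B)$, because one copy of $B$ cancels:

$$\|BF_{t+1}^\top B^{-1}\|_2=\|W_t\Delta_t^\top(\widetilde Y_{t+1}^\dagger)^\top B^{-1}\|_2\le\frac{2\delta_t}{(1-2\epsilon)s_ts_{t+1}}\le3\epsilon .$$

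Therefore $\|G_{t+2}G_t^{-1}-I\|_2\le6\epsilon/(1-3\epsilon)\le10\epsilon$. $\square$

## Appendix F: Proof of Lemma 4

### F.1 Preliminaries of Dirichlet Moments

Let $p=\nu/\nu_0$, so that $p_k\ge1/(K\Lambda^2)$. Choose $v_1,\dots,v_K\in\mathbb R^{K-1}$ such that the vectors $o_k=\sqrt{p_k}\,(1,v_k^\top)^\top$ are orthonormal. Then

$$\sum_kp_kv_k=0,\qquad\sum_kp_kv_kv_k^\top=I,\qquad1+v_k^\top v_l=\mathbb 1\{k=l\}/p_k .$$

These relations are preserved if all $v_k$ are multiplied by one orthogonal matrix. Define $z(m)=\sqrt{\nu_0+1}\sum_km(k)v_k$. Then $\|z(m)\|_2\le2K\Lambda^2$, and

$$m(k)=o_k(1)\,\big[1,\ z(m)^\top/\sqrt{\nu_0+1}\big]\,o_k .\tag{7}$$

With the gamma variables of Appendix D, $\sum_kg_kv_k=g_0z/\sqrt{\nu_0+1}$. The $j$th cumulant tensor of the left side is $(j-1)!\,\nu_0\sum_kp_kv_k^{\otimes j}$. On the right, $g_0$ is independent of $z$, and $\mathbb Eg_0^j=\nu_0(\nu_0+1)\cdots(\nu_0+j-1)$. Comparing moments gives $\mathbb Ez=0$, $\mathbb Ezz^\top=I$, and

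$$T:=\mathbb Ez^{\otimes3}=\frac{2\sqrt{\nu_0+1}}{\nu_0+2}\sum_kp_kv_k^{\otimes3},$$

$$b:=\mathbb E\|z\|_2^4=\frac{\nu_0+1}{(\nu_0+2)(\nu_0+3)}\Big(6\sum_kp_k\|v_k\|_2^4+\nu_0(K^2-1)\Big).$$

Let $\Sigma=\sum_k1/p_k$. The inner products of the $v_k$ give

$$\sum_kp_k\|v_k\|_2^4=\Sigma-2K+1,\quad\Big\|\sum_kp_kv_k^{\otimes3}\Big\|_F^2=\Sigma-3K+2,\quad\Big\|\sum_kp_k\|v_k\|_2^2v_k\Big\|_2^2=\Sigma-K^2 .$$

So the population version of $\hat\psi$ is

$$\psi=\frac{4(\nu_0+1)}{(\nu_0+2)^2}\,(3\Sigma-K^2-6K+4).$$

Eliminating $\Sigma$ yields $2(\nu_0+3)b=(\nu_0+2)\psi+2(\nu_0+1)(K^2-1)$. Equivalently,

$$(\nu_0+3)\big(2(K^2-1)+\psi-2b\big)=4(K^2-1)+\psi .\tag{8}$$

Thus the formula for $\hat\nu_0$ is exact at the population moments, and its denominator is at least $c$ there.

The population version of $\widehat S(a)$ is

$$S(a)=\sum_k(a^\top v_k)\,o_ko_k^\top .$$

For $k\ne l$, we have $\|v_k-v_l\|_2^2=1/p_k+1/p_l\ge4$. Any $K-1$ of the candidate vectors $a$ form an invertible Vandermonde matrix. Hence, for a suitable $c>0$, each pair $k\ne l$ has $|a^\top(v_k-v_l)|<c$ for at most $K-2$ candidates. Since $(K-2)\binom K2<K^3$, some candidate makes all eigenvalue gaps of $S(a)$ at least $c$.

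### F.2 Proof of the Lemma

Put $Y=M'^\top/\sqrt h$, $\xi=\xi(M')$ and $\epsilon=\xi+\|R\|_F$. All $O(\cdot)$ terms below are in Frobenius norm, and $c_0$ is taken sufficiently small.

Let $Z$ have rows $z_i^\top/\sqrt h$, where $z_i$ is the image under $z$ of the $i$th column of $M'$. Then $[\mathbf 1/\sqrt h,\ Z]=YD$, where $D$ has rows $(1,\sqrt{\nu_0+1}\,v_k^\top)$. The matrix $D$ is invertible and $\|D\|_2\le C$. The Gram matrix of $YD$ is $I+O(\xi)$. This proves $\sigma_K(Y)\ge c$, the first claim.

The matrices $X$ and $YD+RD$ have the same range, and the latter has Gram matrix $I+O(\epsilon)$. Therefore

$$XX^\dagger-\mathbf 1\mathbf 1^\top/h=ZZ^\top+O(\epsilon),\qquad Z^\top Z=I+O(\epsilon).$$

By the Davis–Kahan theorem, $\widehat Z$ is within $O(\epsilon)$ of $Z$ times an orthogonal matrix. Absorb this matrix into the choice of the $v_k$, so that $\widehat Z=Z+O(\epsilon)$.

The ball in Step 1 contains every $z_i$, so $h^{-1}\sum_i\|\hat z_i-z_i\|_2^2\le C\epsilon^2$. Polynomials of degree at most four are Lipschitz on this ball. Together with the definition of $\xi$, this shows that $\widehat T$, $\hat b$ and $\hat\psi$ are within $O(\epsilon)$ of $T$, $b$ and $\psi$. By (8), $\hat\nu_0=\nu_0+O(\epsilon)$. Hence $\widehat S(a)=S(a)+O(\epsilon)$ for every candidate $a$.

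By Weyl's inequality, $S(a)$ has eigenvalue gaps at least $c/2$ at the selected $a$. A second use of the Davis–Kahan theorem gives $\hat o_k=\pm o_{\pi(k)}+O(\epsilon)$ for a permutation $\pi$. The signs cancel in $\hat o_k(1)\hat o_k$.

Let $\widehat Y$ be the product of the two bracketed matrices in Step 4, so that $H=X^\dagger\widehat Y$. By (7), $\widehat Y=Y\Pi+O(\epsilon)$ for some $\Pi$. Since $\sigma_K(Y+R)\ge c$,

$$GH=(Y+R)^\dagger\widehat Y=\Pi+(Y+R)^\dagger(\widehat Y-Y\Pi-R\Pi)=\Pi+O(\epsilon).$$

Decreasing $c_0$ if necessary makes the error at most $1/20$. $\square$

## References

[1] S. Ibrahim and X. Fu, "Mixed membership graph clustering via systematic edge query," arXiv:2011.12988.

[2] R. Zheng and M. Tang, "Chain-linked multiple matrix integration via embedding alignment," arXiv:2412.02791.

[3] W. E. Bishop and B. M. Yu, "Deterministic symmetric positive semidefinite matrix completion," in *Proc. NIPS*, 2014.

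[4] D. Zhou, T. Cai, and J. Lu, "Multi-source learning via completion of block-wise overlapping noisy matrices," *J. Mach. Learn. Res.*, 2023.

[5] Y. Chen, G. Kamath, C. Suh, and D. Tse, "Community recovery in graphs with locality," arXiv:1602.03828.

[6] S. S. Mukherjee, P. Sarkar, and P. J. Bickel, "Two provably consistent divide and conquer clustering algorithms for large networks," arXiv:1708.05573.

[7] X. Mao, P. Sarkar, and D. Chakrabarti, "Estimating mixed memberships with sharp eigenvector deviations," arXiv:1709.00407.

[8] Z. T. Ke and J. Wang, "Optimal network membership estimation under severe degree heterogeneity," arXiv:2204.12087.

[9] A. Anandkumar, R. Ge, D. Hsu, and S. M. Kakade, "A tensor approach to learning mixed membership community models," *J. Mach. Learn. Res.*, 2014.

[10] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, 1968. The result was first obtained by M. Sekanina in 1960.

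[11] K. Pearson, "Contributions to the mathematical theory of evolution. II. Skew variation in homogeneous material," *Phil. Trans. Roy. Soc. A*, 1895.

[12] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[13] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Math. Stat. Learn.*, 2020.

[14] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," arXiv:1506.00669.

[15] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *Ann. Probab.*, vol. 33, pp. 1060–1077, 2005.

[16] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear norm penalization and optimal rates for noisy low rank matrix completion," *Ann. Statist.*, 2011.

[17] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Towards the study of least squares estimators with convex penalty," arXiv:1701.09120.

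[18] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, 2009.
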